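# Nested Benders Decomposition on Recombining Scenario Trees without Relatively Complete Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear multistage stochastic programs with bounded decisions on recombining scenario trees. Küchler and Vigerske proved that, under relatively complete recourse, Nested Benders Decomposition with thinning at resolution $\rho$ finds the optimal value up to $O(\rho)$. We remove the recourse assumption and bound the work. For states normalized to a unit cube in $\mathbb R^d$, a modified method solves on average at most $C^d\rho^{-(d+1)/2}$ master problems per subtree, where $C$ is an absolute constant. This number does not depend on the horizon, the costs, or the constraints. The method either proves infeasibility or returns a policy that costs no more than the optimal value and is feasible up to a displacement of the state by at most $\rho$ at each recombination time. If a cost error $\varepsilon$ per period is allowed and $M$ is the range of the total cost, the bound becomes $C^d\rho^{-d/2}\sqrt{\ln(3+M/\varepsilon)}$. For small $\rho$ and $\varepsilon$, the smaller of the two bounds is optimal up to a factor exponential in $d$, both for nested cutting plane methods and for deterministic methods with oracle access to the subproblems. A variant returns exactly feasible, nearly optimal policies whenever some policy withstands small perturbations of the state.

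**Keywords.** Multistage Stochastic Programming, Nested Benders Decomposition, Recombining Scenario Trees, Feasibility Cuts, Complexity

**AMS subject classification.** 90C15, 90C39, 49M27, 90C60

## Introduction

Nested Benders Decomposition [2] replaces the cost-to-go functions of a multistage stochastic program by cutting plane models. When many nodes of the scenario tree have the same future, one model serves them all. Stochastic dual dynamic programming [13] rests on this observation, and so does the method of Küchler and Vigerske [9] for recombining trees. Decisions do not recombine, however, and the number of control points at which a model must be examined can grow exponentially with the horizon.

Küchler and Vigerske keep only a $\rho$-net of these points. Their main result [9, Prop. 2] states that, under relatively complete recourse, the method stops with a lower bound within $C\rho$ of the optimal value. Here $C$ is built from Lipschitz constants, and the number of steps is not estimated. Without recourse, a discarded point may be the only infeasible one. They suggest retaining all extreme points in that case [9, Remark 3], but exponentially many points can be extreme, cf. Section 4. Recourse fails in quite ordinary models, for instance when a reservoir has to reach a prescribed final level.

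Later work has made the analysis quantitative. For $L$-Lipschitz models on $d$-dimensional states and an error $\varepsilon$ per stage, Lan [10] and Zhang and Sun [16] obtained bounds with a factor of order $(L/\varepsilon)^d$, see also [5]. The method of [17] needs this many subproblem evaluations per stage, and [16] gives a lower bound with exponent $d/2-1$ for convex problems. Leclère [11] proved a bound with exponent $d+1$ for random sampling, again with Lipschitz cuts. The bounds in [1] are dimension-free, but concern deterministic problems and have exponents that grow exponentially with the horizon. For scalar states there are fully polynomial approximation schemes [8]. Convergence with feasibility cuts is shown in [7], without a rate.

Lipschitz continuity can be enforced by a penalty for moving the state, as in [16, 17]. If $M$ is the range of the total cost, a displacement of order $\rho$ calls for a penalty of order $M/\rho$. The resulting bound is of order $(M/(\rho\varepsilon))^d$ per stage, and it controls the displacement only in expectation.

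We show that neither recourse nor Lipschitz constants are needed. Let the decisions be bounded and the states normalized to a unit cube. Let there be $n$ recombination times and $m$ different subtrees in total. For $0<\rho\le1/2$ and $\varepsilon\ge0$, put

$$
\kappa:=\min\Big\{\frac1\rho,\ \ln\Big(3+\frac M\varepsilon\Big)\Big\},\qquad N:=2\cdot125^d\,\rho^{-d/2}\,\kappa^{1/2},\tag{1}
$$

with $\kappa=1/\rho$ for $\varepsilon=0$. Our method solves at most $1+2mN$ master problems, all of them linear programs. It proves infeasibility or returns a policy that displaces the state by at most $\rho$ at each recombination time, *in every scenario*, and costs at most the optimal value plus $n\varepsilon$ (Theorem 5). The choice $\varepsilon=0$ is allowed, and $N$ then depends on $d$ and $\rho$ alone. For every feasible problem, the error in the optimal value is then $O(\rho)$, as in [9] (Corollary 6). For $\rho\le1/100$ and $\varepsilon\le M\rho^2/n^2$, the order $m\rho^{-d/2}\kappa^{1/2}$ is necessary, up to a factor exponential in $d$, for nested cutting plane methods and for deterministic oracle methods (Theorem 9).

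The basic idea is to thin out *test functions* instead of points. A subproblem is never solved at a given state. Its value plus a convex test function is minimized over all states. We construct one family of at most $N$ test functions that serves all problems, and show that none has to be used twice at the same subtree.

Several ingredients have precedents. Curved test functions play the role of the anchor points in the polytope approximations of Dudley [4] and Bronshtein and Ivanov [3]. Upper models built from convex combinations appear in [9]. The order in which we visit the periods is the nonconsecutive one of [17]. Relaxed and robustified dynamics are used for invariant sets in [15]. Our lower bound adapts the disjoint caps of [16] and the resisting oracles of [12].

Section 1 introduces the problem and its perturbations. Section 2 develops the method and proves the main theorem. In Section 3 we construct trees on which the bound is attained. Section 4 explains by an example why a tolerance is needed, and Section 5 lists open questions.

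# 1 Problem Formulation

## 1.1 Linear multistage stochastic programs on recombining trees

Let $(\boldsymbol\xi_t)_{t=1,\dots,T}$ be a stochastic process with finitely many paths and natural filtration $(\mathcal F_t)$. As in [9], we study

$$
\min\left\{\mathbb E\Big[\sum_{t=1}^T\langle b_t(\boldsymbol\xi_t),x_t\rangle\Big]:\ \begin{array}{l}x_t\in X_t,\ x_t\text{ is }\mathcal F_t\text{-measurable},\ t=1,\dots,T,\\ A_{t,0}(\boldsymbol\xi_t)x_t+A_{t,1}(\boldsymbol\xi_t)x_{t-1}=h_t(\boldsymbol\xi_t),\ t=2,\dots,T\end{array}\right\},\tag{P}
$$

where the $X_t$ are nonempty polytopes. After adding constants to the stage costs, we may assume that the cost of stage $t$ lies in $[0,M_t]$ on $X_t$. We fix $M>0$ with $M\ge\sum_tM_t$. The optimal value $v$ is $\infty$ if (P) is infeasible.

Fix recombination times $0=R_0<R_1<\dots<R_n<R_{n+1}=T$. The stages $R_j+1,\dots,R_{j+1}$ form *period* $j$. Two histories up to time $R_j$ share a *subtree* if their futures have the same conditional distribution. Let $\Lambda_j$ be the set of subtrees at time $R_j$, with $\Lambda_0=\{o\}$, and let $m:=\sum_{j=1}^n|\Lambda_j|$.

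The *state* at time $R_j$ consists of those components of $x_{R_j}$ that occur in the constraint of stage $R_j+1$, shifted and rescaled to lie in $[-\frac12,\frac12]$. We assume that there are at most $d$ of them, $d\ge1$, and pad with zeros. Let $Z_j\subset[-\frac12,\frac12]^d$ be the set of states of points of $X_{R_j}$. Period $j$ may start from any state in a polytope $Y_j$ with

$$Z_j\subset Y_j\subset B:=[-1,1]^d .$$

The choice of $Y_j$ is free and does not affect $v$. At the root we use the dummy set $Y_0=\{0\}$.

A subtree $\nu\in\Lambda_j$ is now described by the following data.

- A polytope $P_\nu$ of pairs $(y,u)$. Here $y\in Y_j$ is the incoming state, and $u$ collects the decisions at all nodes of the subtree in period $j$, subject to the constraints of that period.
- An affine function $f_\nu(u)\ge0$, the conditional expected cost of the period.
- A set of leaves $s$ at time $R_{j+1}$, each with a conditional probability $p_s>0$, a successor $\nu_s\in\Lambda_{j+1}$, and an outgoing state $z_s(u)\in Z_{j+1}$ that is affine in $u$. For $j=n$ we take this set to be empty.

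## 1.2 Perturbed states

A *policy* assigns to each history at each time $R_j$, $j=0,\dots,n$, a pair $(y,u)\in P_\nu$, where $\nu$ is the subtree of that history. It is *$\rho$-feasible* if, in every scenario and for every $j\ge1$, the incoming state $y$ of period $j$ and the outgoing state $z$ of period $j-1$ satisfy $\|y-z\|_\infty\le\rho$. Such a policy is nonanticipative and respects all sets $X_t$. It satisfies all coupling constraints, except that those of the stages $R_j+1$ hold with $y$ in place of $z$. The $0$-feasible policies are the feasible solutions of (P). We write $\underline v(\rho)$ for the least expected cost of a $\rho$-feasible policy.

We also let an adversary displace the state. For $0\le\sigma\le\frac12$, define

$$
\mathcal Q^\sigma_\nu(y):=\min\Big\{f_\nu(u)+\sum_sp_s\max_{\|e\|_\infty\le\sigma}\mathcal Q^\sigma_{\nu_s}(z_s(u)+e):\ (y,u)\in P_\nu\Big\}\tag{2}
$$

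and $\overline v(\sigma):=\mathcal Q_o^\sigma(0)$. These functions are convex and polyhedral, with values in $[0,M]\cup\{\infty\}$. For $\sigma=0$, (2) is the Bellman equation of (P). Hence

$$\underline v(\rho)\le v=\overline v(0)\le\overline v(\sigma).$$

# 2 Solving a linear multistage stochastic program without recourse assumptions

Throughout this section, fix $0<\rho\le\frac12$, $\varepsilon\ge0$ and $\sigma\in\{0,\rho\}$. The choice $\sigma=0$ leads to $\rho$-feasible policies, and $\sigma=\rho$ leads to feasible ones. Let $\kappa$ and $N$ be as in (1), and put $\Gamma:=2(M+2\varepsilon)/\rho$.

## 2.1 Master problems and cuts

Each subtree $\mu$ keeps a finite set $\mathcal C_\mu$ of affine functions, the *cuts*, which initially contains only the zero function. A state $z$ and an estimate $\theta$ of its cost-to-go are constrained by

$$
\ell(z)+\sigma\|\nabla\ell\|_1\le\theta\le M\qquad\text{for all }\ell\in\mathcal C_\mu.\tag{3}
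$$

The left-hand side equals $\max_{\|e\|_\infty\le\sigma}\ell(z+e)$. Define

$$
\mathcal Q^L_\nu(y):=\min\Big\{f_\nu(u)+\sum_sp_s\theta_s:\ (y,u)\in P_\nu,\ (z_s(u),\theta_s)\text{ satisfies (3) for }\mu=\nu_s\text{ and all }s\Big\}.
$$

This function is nonnegative and polyhedral, and its domain is a compact subset of $B$.

For a polyhedral convex function $\Phi:\mathbb R^d\to\mathbb R\cup\{\infty\}$, the *master problem* $(\nu,\Phi)$ is the linear program

$$\min_y\ \mathcal Q^L_\nu(y)+\Phi(y).$$

If $\Phi$ is the indicator function of a point, this is the usual master problem. In general it yields a cut $\ell\le\mathcal Q^L_\nu$ of one of two kinds.

**Optimality cuts.** Suppose that $\bar y$ is a minimizer with finite value, and put $c:=\mathcal Q^L_\nu(\bar y)$. The sum rule for subdifferentials of polyhedral functions [14, Thm. 23.8] gives $\pi\in\partial\Phi(\bar y)$ with $-\pi\in\partial\mathcal Q^L_\nu(\bar y)$. It can be read off a dual solution. The cut $\ell(y):=c-\langle\pi,y-\bar y\rangle$ satisfies

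$$
\ell(x)+\Phi(x)\ge c+\Phi(\bar y)\qquad\text{for all }x.\tag{4}
$$

**Feasibility cuts.** Suppose that the master problem is infeasible. Then the domains of $\mathcal Q_\nu^L$ and $\Phi$ are disjoint polyhedra. Farkas' lemma gives an affine $\ell$ that is nonpositive on the first and satisfies

$$
\ell(x)\ge M+1\qquad\text{whenever }\Phi(x)<\infty.\tag{5}
$$

## 2.2 A small family of test functions

We need a family in which every slope $q$ is an approximate subgradient of some member at every point $x$, with an error proportional to $\rho\|q\|_1$. Indicator functions of cubes with side $\rho/2$ have this property. They correspond to the thinning of [9], and there are of order $\rho^{-d}$ of them. To do with fewer, we treat the direction and the length of $q$ separately.

**Lemma 1.** *There is a family $\mathcal G$ of at most $\frac1{15}125^d\rho^{-(d-1)/2}$ finite polyhedral convex functions on $\mathbb R^d$, with values in $[0,6]$ on $B$, that has the following property. For all $x\in B$ and $q\in\mathbb R^d$ there are $g\in\mathcal G$ and $\lambda\in[0,\|q\|_1]$ with*

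$$\lambda\,(g(y)-g(x))\ge\langle q,y-x\rangle-\lambda\rho/4\qquad\text{for all }y\in B.$$

*Proof.* Let $H:=\lceil12\sqrt{d/\rho}\,\rceil$. Let $\mathcal K$ be the set of $k\in(\mathbb Z\setminus\{0\})^d$ with $H\le\|k\|_2\le H+\sqrt d$. Put $\varphi(\zeta):=(\zeta+2)^2/2$, and for $k\in\mathcal K$ put

$$\tilde g_k(y):=\sum_{i=1}^d\hat w_i\,\varphi(\chi_iy_i),\qquad \hat w_i:=k_i^2/H^2,\quad\chi_i:=\operatorname{sgn}k_i .$$

Note that $\sum_i\hat w_i\le(13/12)^2<1.2$.

Obtain $g_k$ from $\tilde g_k$ by replacing $\varphi$ with the maximum of its tangents at the multiples of $1/\lceil\sqrt{2/\rho}\,\rceil$ in $[-1,1]$. On $[-1,1]$ this lowers $\varphi$ by at most $\rho/16$. Thus $\tilde g_k-\rho/8\le g_k\le\tilde g_k$ and $0\le g_k\le6$ on $B$. Let $\mathcal G:=\{g_k:k\in\mathcal K\}$.

The unit cubes centered at the points of $\mathcal K$ lie in a spherical shell of width $2\sqrt d$ and outer radius $H+\frac32\sqrt d\le15\sqrt{d/\rho}$. The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Therefore

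$$|\mathcal K|\le2\sqrt d\cdot d\,(2\pi e/d)^{d/2}\big(15\sqrt{d/\rho}\big)^{d-1}=2d\,(2\pi e)^{d/2}15^{d-1}\rho^{-(d-1)/2}.$$

Since $2d\le2^d$ and $30\sqrt{2\pi e}<125$, the bound on $|\mathcal G|$ follows.

If $q=0$, take $\lambda=0$ and any $g$. Otherwise choose $\chi_i\in\{\pm1\}$ with $\chi_iq_i=|q_i|$, and put

$$\lambda:=\sum_i\frac{|q_i|}{\chi_ix_i+2},\qquad w_i:=\frac{|q_i|}{\lambda(\chi_ix_i+2)},\qquad k_i:=\chi_i\big(\lfloor H\sqrt{w_i}\rfloor+1\big).$$

Then $\lambda\le\|q\|_1$, $\sum_iw_i=1$, and $\sqrt{w_i}<\sqrt{\hat w_i}\le\sqrt{w_i}+1/H$. Hence $k\in\mathcal K$ and $(\hat w_i-w_i)^2/\hat w_i\le4/H^2$. With $e_i:=\chi_i(y_i-x_i)$, we get

$$
\begin{aligned}
\tilde g_k(y)-\tilde g_k(x)-\frac{\langle q,y-x\rangle}\lambda&=\sum_i\Big[(\hat w_i-w_i)(\chi_ix_i+2)\,e_i+\frac{\hat w_i}2e_i^2\Big]\\
&\ge-\sum_i\frac{9(\hat w_i-w_i)^2}{2\hat w_i}\ \ge\ -\frac{18d}{H^2}\ \ge\ -\frac\rho8 .
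\end{aligned}
$$

Passing from $\tilde g_k$ to $g_k$ loses at most another $\rho/8$. □

**Lemma 2.** *There is a family $\Psi$ of at most $29\sqrt{\kappa/\rho}$ nondecreasing polyhedral convex functions $\mathbb R\to\mathbb R\cup\{\infty\}$ with the following property. For all $\zeta\in[0,6]$ and $\lambda\in[0,\Gamma]$ there is $\psi\in\Psi$ with $\psi(\zeta)<\infty$ and*

$$\psi(\zeta')-\psi(\zeta)\ge\lambda(\zeta'-\zeta)-\lambda\rho/4-\varepsilon\qquad\text{for all }\zeta'\in\mathbb R.$$

*If $\kappa<1/\rho$, all members of $\Psi$ are finite.*

*Proof.* Let first $\kappa=1/\rho$. Take the indicator functions of the half-lines $(-\infty,i\rho/4]$ for $i=0,\dots,\lceil24/\rho\rceil$. There are at most $25/\rho$ of them. The smallest half-line containing $\zeta$ satisfies the claim.

Now let $\kappa=\ln(3+M/\varepsilon)<1/\rho$. Let $\eta$ be the power of two with $\frac12\sqrt{\kappa\rho}<\eta\le\sqrt{\kappa\rho}$, so that $\eta\le1$. Put

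$$h:=\frac{\rho}{4\eta},\qquad\lambda_l:=\frac{4\varepsilon}\rho\big((1+\eta)^l-1\big),\qquad\text{so that}\qquad(\lambda_{l+1}-\lambda_l)\,h=\lambda_l\rho/4+\varepsilon .$$

Let $l^*$ be the least index with $\lambda_{l^*}\ge\Gamma$. Since $1+\Gamma\rho/(4\varepsilon)\le e^\kappa$ and $\ln(1+\eta)\ge\eta/2$, we have $1\le l^*\le2\kappa/\eta+1$.

Let $\psi_0$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\lambda_l$ on $[(l-1)h,lh]$ for $1\le l\le l^*$, and keeps the slope $\lambda_{l^*}$ afterwards. Let $\Psi$ consist of the shifts $\psi_0(\,\cdot-ih)$ with integer $i$ and $1-l^*\le i\le\lfloor6/h\rfloor$. Their number is at most

$$2\kappa/\eta+1+24\eta/\rho\le29\sqrt{\kappa/\rho}.$$

Given $\zeta$ and $\lambda$, choose $0\le l<l^*$ with $\lambda\in[\lambda_l,\lambda_{l+1}]$, and let $\psi$ be the shift with $i=\lfloor\zeta/h\rfloor-l$. At the point $\zeta_0:=h\lfloor\zeta/h\rfloor$, the number $\lambda$ is a subgradient of $\psi$. Moreover, $\psi(\zeta)=\psi(\zeta_0)+\lambda_{l+1}(\zeta-\zeta_0)$. Hence

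$$\psi(\zeta')-\psi(\zeta)\ge\lambda(\zeta'-\zeta)-(\lambda_{l+1}-\lambda)(\zeta-\zeta_0).$$

The subtracted term is at most $(\lambda_{l+1}-\lambda_l)h\le\lambda\rho/4+\varepsilon$. □

The *test functions* are the members of $\mathcal D:=\{\psi\circ g:\psi\in\Psi,\ g\in\mathcal G\}$. They are polyhedral and convex.

**Proposition 3.** *We have $|\mathcal D|\le N$. For all $x\in B$ and all $q$ with $\|q\|_1\le\Gamma$, there is $\Phi\in\mathcal D$ with $\Phi(x)<\infty$ and*

$$
\Phi(y)-\Phi(x)\ge\langle q,y-x\rangle-\tfrac\rho2\|q\|_1-\varepsilon\qquad\text{for all }y\in B.\tag{6}
$$

*Proof.* Take $g$ and $\lambda$ from Lemma 1, and apply Lemma 2 with $\zeta=g(x)$ and $\zeta'=g(y)$. The bound on $|\mathcal D|$ is the product of the bounds in the two lemmas. □

Both lemmas find their function by rounding, so $\mathcal D$ never has to be listed.

## 2.3 Thinning out the control points

Whenever an optimality cut is stored at a subtree $\mu$, we also store the pair $(\bar y,c)$ from (4) as a *record*. We say that $\Phi$ has been *evaluated* at $\mu$ if a cut from a master problem $(\mu,\Phi)$ has been stored. Cuts and records are never deleted.

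Let $(y_i,c_i)$ be the current records of $\mu$. A pair $(z,\theta)$ is *covered* at $\mu$ if there is a probability vector $\beta$ with

$$
\Big\|\sum_i\beta_iy_i-z\Big\|_\infty\le\rho-\sigma,\qquad\sum_i\beta_ic_i\le\theta+\varepsilon.\tag{7}
$$

This is a linear feasibility problem. Covered control points are discarded, and an uncovered one is replaced by a test function as follows.

**Selection rule.** Suppose that $(z,\theta)$ is not covered, where $z\in[-\frac12,\frac12]^d$. Then there is $a\in\mathbb R^d$ with

$$
c_i+\langle a,y_i-z\rangle>\theta+\varepsilon+(\rho-\sigma)\|a\|_1\qquad\text{for all }i.\tag{8}
$$

If there are no records, take $a=0$. Otherwise, strictly separate the convex hull of the records from the polyhedron $\{(y,c):\|y-z\|_\infty\le\rho-\sigma,\ c\le\theta+\varepsilon\}$. This gives $a$ and $a_0\ge0$ with

$$\langle a,y_i-z\rangle+a_0(c_i-\theta-\varepsilon)>(\rho-\sigma)\|a\|_1\qquad\text{for all }i.$$

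As these are finitely many strict inequalities, we can make $a_0$ positive and divide by it to obtain (8).

Now put

$$x:=z-\sigma\operatorname{sgn}(a)\in B,\qquad q:=\gamma a,\qquad\gamma:=\min\{1,\Gamma/\|a\|_1\},$$

with $\gamma=1$ if $a=0$. Select the test function that Proposition 3 assigns to $x$ and $q$.

**Lemma 4.** *If $(z,\theta)$ satisfies (3) and is not covered at $\mu$, then the selected test function $\Phi$ has not been evaluated at $\mu$.*

*Proof.* By (3), $\ell(x)\le\theta\le M$ for all $\ell\in\mathcal C_\mu$, and $\theta\ge0$. By (8) and the definition of $x$,

$$c_i+\langle a,y_i-x\rangle>\theta+\varepsilon+\rho\|a\|_1\qquad\text{for all }i.$$

We claim that

$$
c_i+\langle q,y_i-x\rangle>\theta+\varepsilon+\tfrac\rho2\|q\|_1\qquad\text{for all }i.\tag{9}
$$

This is clear if $\gamma=1$. Otherwise $\|q\|_1=\Gamma$. Since $c_i\ge0$, the left-hand side of (9) is at least $\gamma(c_i+\langle a,y_i-x\rangle)$, which exceeds

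$$\rho\|q\|_1=M+2\varepsilon+\tfrac\rho2\|q\|_1.$$

This proves (9).

Suppose that $\Phi$ has been evaluated and produced the cut $\ell$. Recall that $\Phi(x)<\infty$. If $\ell$ is a feasibility cut, then (5) gives $\ell(x)>M$, a contradiction. If $\ell$ is an optimality cut with record $(y_i,c_i)$, then (4), (6) and (9) give

$$\theta\ge\ell(x)\ge c_i+\Phi(y_i)-\Phi(x)\ge c_i+\langle q,y_i-x\rangle-\tfrac\rho2\|q\|_1-\varepsilon>\theta,$$

which is again a contradiction. □

The proof does not compare $\ell$ with the current function $\mathcal Q_\mu^L$. A test function therefore stays used up, however much the models of later periods change.

## 2.4 Full algorithm

**Algorithm 1** (*Nested Benders Decomposition with test functions*). Start with $\mathcal C_\nu=\{0\}$ and no records at every subtree, and call Process$(o,0)$.

Process$(\nu,\Phi)$:

1. Solve the master problem $(\nu,\Phi)$.
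2. If it is infeasible and $\nu=o$, **stop** and report infeasibility. If it is infeasible and $\nu\ne o$, store a feasibility cut and **return**.
3. Let $(\bar y,u,\theta)$ be the optimal solution found. If $(z_s(u),\theta_s)$ is not covered at $\nu_s$ for some leaf $s$, select $\Phi'$ by the rule of Section 2.3, call Process$(\nu_s,\Phi')$, and **go to** 1.
4. Store the optimality cut and the record $(\bar y,c)$, where $c=f_\nu(u)+\sum_sp_s\theta_s$. Attach to the record the decision $u$ and, for every leaf $s$, a vector $\beta_s$ satisfying (7). **Return**.

Unless infeasibility is reported, the root ends with exactly one record. We denote its value $c$ by $v^L$.

**Theorem 5.** *Let (P) be as in Section 1.1, with no assumption on recourse or feasibility. Let $0<\rho\le\frac12$, $\varepsilon\ge0$ and $\sigma\in\{0,\rho\}$, and let $N$ be given by (1). Algorithm 1 stops after at most $1+2mN$ master problems and adds at most $N$ cuts and $N$ records to each subtree. One of the following holds.*

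*(i) It reports infeasibility, and $\overline v(\sigma)=\infty$.*

*(ii) It returns $v^L\le\overline v(\sigma)$, and its records define a $(\rho-\sigma)$-feasible policy with expected cost at most $v^L+n\varepsilon$.*

*In particular, for $\sigma=\varepsilon=0$ it solves at most $1+4\cdot125^d\,m\,\rho^{-(d+1)/2}$ master problems, and either proves that (P) is infeasible or returns a $\rho$-feasible policy with expected cost at most $v$.*

*Proof.* *Number of master problems.* By Lemma 4, each call in Step 3 concerns a pair $(\mu,\Phi')$ with $\Phi'\in\mathcal D$ not yet evaluated at $\mu$. While that call is active, all new calls concern later periods. When it returns, $\Phi'$ has been evaluated at $\mu$. So each pair is called at most once, and there are at most $mN$ calls besides the initial one.

Each call solves one master problem when it starts, and one more after each of the calls that it makes itself. This gives at most $(1+mN)+mN$ master problems. Each call stores at most one cut and one record.

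*Lower bound.* We show that $\ell\le\mathcal Q^\sigma_\nu$ for all $\ell\in\mathcal C_\nu$ throughout the run. This is true initially. Suppose that it is true at some moment, and let $u$ attain a finite minimum in (2). Then the numbers

$$\theta_s:=\max_{\|e\|_\infty\le\sigma}\mathcal Q^\sigma_{\nu_s}(z_s(u)+e)$$

are at most $M$ and satisfy (3). Hence $\mathcal Q^L_\nu\le\mathcal Q^\sigma_\nu$, and the next cut is valid as well. At the root, this inequality proves (i) and $v^L\le\overline v(\sigma)$.

*Policy.* The policy carries a probability vector $\alpha$ on the records of the current subtree $\nu$. It starts with the single record of the root. Write $(y_i,c_i)$ for the records of $\nu$, with decisions $u_i$, estimates $\theta_{is}$ and weights $\beta_{isk}$, where $k$ runs through the records of $\nu_s$. Records created later receive the weight zero. The policy chooses

$$(y,u):=\sum_i\alpha_i(y_i,u_i),$$

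which belongs to $P_\nu$ by convexity. If the leaf $s$ is reached, it continues at $\nu_s$ with the probability vector $\alpha^s_k:=\sum_i\alpha_i\beta_{isk}$.

Write $(y'_k,c'_k)$ for the records of $\nu_s$. Since $z_s$ is affine, averaging (7) with the weights $\alpha_i$ gives

$$\Big\|\sum_k\alpha^s_ky'_k-z_s(u)\Big\|_\infty\le\rho-\sigma,\qquad\sum_k\alpha^s_kc'_k\le\sum_i\alpha_i\theta_{is}+\varepsilon .$$

The first inequality says that the policy is $(\rho-\sigma)$-feasible.

We claim that its conditional expected cost from period $j$ on is at most $\sum_i\alpha_ic_i+(n-j)\varepsilon$. For $j=n$ this holds because $c_i=f_\nu(u_i)$. For $j<n$, backward induction and the second inequality bound that cost by

$$\sum_i\alpha_if_\nu(u_i)+\sum_sp_s\Big(\sum_i\alpha_i\theta_{is}+\varepsilon+(n-j-1)\varepsilon\Big)=\sum_i\alpha_ic_i+(n-j)\varepsilon .$$

The case $j=0$ completes the proof of (ii). □

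Each master problem is followed by at most one test (7) per leaf and at most one application of the selection rule. Running the policy requires no optimization.

To compare with [9, Prop. 2], suppose that (P) is feasible. Write it as a linear program over all policies, with the constraints $z_j=y_j$ that link the outgoing and incoming states at the times $R_j$. Linear programming duality gives $\mathcal F_{R_j}$-measurable multipliers $\pi_j$ such that every policy satisfies

$$
\mathbb E[\text{cost}]+\sum_{j=1}^n\mathbb E\langle\pi_j,z_j-y_j\rangle\ge v.\tag{10}
$$

Fix any such multipliers and put $\Pi:=\sum_j\mathbb E\|\pi_j\|_1$.

**Corollary 6.** *Let (P) be feasible.*

*(a) For $\sigma=0$, we have $0\le v-v^L\le\Pi\rho+n\varepsilon$. If $Y_j=Z_j$ and the functions $\mathcal Q^0_\nu$, $\nu\in\Lambda_j$, are finite and $L_j$-Lipschitz on $Z_j$ for $\|\cdot\|_\infty$, then $\Pi$ may be replaced by $\sum_jL_j$.*

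*(b) If $\overline v(\rho_0)<\infty$ for some $\rho_0\in[\rho,\frac12]$, then for $\sigma=\rho$ the algorithm returns a feasible solution of (P) with expected cost at most $v+M\rho/\rho_0+n\varepsilon$.*

*Proof.* (a) By (10), the policy of Theorem 5 costs at least $v-\Pi\rho$. It also costs at most $v^L+n\varepsilon$, and $v^L\le v$.

In the Lipschitz case, let $(y,u)$ be the choice of the policy at $\nu\in\Lambda_j$ with $j<n$, and let $y^s$ be its next incoming state at the leaf $s$. By (2),

$$\mathcal Q^0_\nu(y)\le f_\nu(u)+\sum_sp_s\mathcal Q^0_{\nu_s}(y^s)+L_{j+1}\rho.$$

For $j=n$ we have $\mathcal Q^0_\nu(y)\le f_\nu(u)$. Taking expectations and summing over the periods shows that the policy costs at least $v-\rho\sum_jL_j$.

(b) The maximum in (2) equals $\max_{\|e\|_\infty\le1}\mathcal Q^\sigma_{\nu_s}(z_s(u)+\sigma e)$. By backward induction, $(y,\sigma)\mapsto\mathcal Q_\nu^\sigma(y)$ is jointly convex. Hence

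$$\overline v(\rho)\le v+\frac\rho{\rho_0}\big(\overline v(\rho_0)-v\big)\le v+\frac{M\rho}{\rho_0},$$

and Theorem 5(ii) applies. □

Part (a) with $\varepsilon=0$ gives the error bound of [9, Prop. 2], for the modified method, on every feasible problem. Its constant is an expected shadow price at the optimum, which the algorithm need not know.

The trade-off between work and accuracy also improves. With tolerances $\rho^2$ and $\varepsilon=\rho^2$, the error is $O(\rho^2)$. For fixed $d$, the whole run then takes $O\big(m\rho^{-d}\sqrt{\ln(3+M/\rho^2)}\big)$ master problems. Up to the logarithmic factor, this is the size of one $\rho$-net per subtree, for which [9] obtains the error $O(\rho)$.

**Remark 7.** Theorem 5 counts linear programs. For rational data and $\kappa<1/\rho$, the size of the numbers can be controlled too. The test functions are then finite, so every feasibility cut can be taken to be the constant $M+1$. The slope of an optimality cut is, up to sign, a subgradient of a test function, and its value at $\bar y$ lies in $[0,2M]$.

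Replace each optimality cut $\ell$ by a cut $\ell'$ with coefficients in $\frac{\varepsilon}{2(d+1)}\mathbb Z$ and $\ell-\varepsilon\le\ell'\le\ell$ on $B$. Replace $\varepsilon$ by $2\varepsilon$ in (7), (8) and (9). The definition of $\Gamma$ leaves room for this change, and the proofs give Theorem 5 with $2n\varepsilon$ in place of $n\varepsilon$. All cuts now have polynomial length. So do the records, if they are taken from basic solutions. For fixed $d$, the running time is therefore polynomial in $1/\rho$ and in the encoding length of $M$, $\rho$, $\varepsilon$ and the data of the subtrees.

**Remark 8.** For $\kappa<1/\rho$, Theorem 5 also holds for compact convex sets $P_\nu$ and continuous convex $f_\nu$ with the same cost bounds, provided that the convex master problems are solved exactly. The sum rule behind (4) remains valid because $\Phi$ is finite and continuous, and feasibility cuts are again constants. In the cost estimate, $f_\nu(\sum_i\alpha_iu_i)\le\sum_i\alpha_if_\nu(u_i)$ replaces the equality.

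# 3 Generation of hard recombining trees

Call $\hat v$ an *admissible estimate* if

$$\underline v(\rho)-n\varepsilon\le\hat v\le v.$$

For feasible problems and $\sigma=0$, the number $v^L$ of Theorem 5 is admissible. We show that admissible estimates cannot be obtained with substantially less work, in two senses.

A *nested system of cuts* consists of finite sets $\mathcal C_\nu\ni0$ of affine minorants of the functions $\mathcal Q_\nu^L$, where the latter are formed from the same sets with $\sigma=0$. Its lower bound is $\mathcal Q^L_o(0)$. The cuts generated by a Nested Benders method that decomposes at the times $R_j$ form such a system, whatever its rule for choosing control points.

In the instances below, the period cost at $\nu$ is a convex function $G_\nu$ of the incoming state. A *query* names a subtree $\nu$ and a polyhedral convex $\Phi$ whose domain meets that of $G_\nu$. The oracle returns a minimizer $\bar y$ of $G_\nu+\Phi$, the value $c=G_\nu(\bar y)$, and an affine minorant of $G_\nu$ that satisfies (4). It may return any such answer. On these instances, the usual master problems and those of Algorithm 1 are queries up to known constants.

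**Theorem 9.** *Let $d,n,\bar m\ge1$ be integers and $m=n\bar m$. Let $M>0$, $0<\rho\le1/100$ and $0\le\varepsilon\le M\rho^2/n^2$. There are an integer*

$$N_0\ge96^{-d}\rho^{-d/2}\kappa^{1/2}$$

*and a family of instances with these parameters, with $\bar m$ subtrees at each recombination time and with relatively complete recourse, such that the following holds.*

*(a) On one of the instances, every nested system of cuts with an admissible lower bound contains more than $mN_0/2$ nonzero cuts.*

*(b) Every deterministic method that accesses the functions $G_\nu$ only through queries, and returns an admissible estimate on all instances, needs more than $mN_0/2$ queries in the worst case.*

*Proof.* *Disjoint caps.* Let $Z:=[-\frac12,\frac12]^d$ and write $y=(y',y_d)$. Put $\tau:=\kappa/24$ and $\delta:=8\tau\rho\le\frac13$, and define

$$g(y):=y_d+\frac{\|y'\|_2^2}d,\qquad F(y):=\frac M{2n}\exp\Big(\tau\big(g(y)-\tfrac34\big)\Big).$$

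The function $F$ is convex. On $Z$ we have $F\le M/(2n)$ and $\|\nabla g\|_1\le2$.

For $w\in Z$, consider the raised tangent plane and the cap that it cuts off:

$$\ell_w(y):=F(w)\big(1+\delta+\tau\langle\nabla g(w),y-w\rangle\big),\qquad C_w:=\{y\in Z:\ell_w(y)>F(y)\}.$$

With $\zeta:=\tau(g(y)-g(w))$, we have

$$F(y)-\ell_w(y)=F(w)\Big(e^\zeta-1-\zeta+\frac\tau d\|y'-w'\|_2^2-\delta\Big).$$

Since $e^\zeta-1-\zeta\ge\frac13\min\{\zeta^2,1\}$, every $y\in C_w$ satisfies

$$|g(y)-g(w)|<24\sqrt{\rho/\kappa},\qquad\|y'-w'\|_2<\sqrt{8d\rho}.$$

Let $W'$ be a maximal $\sqrt{32d\rho}$-separated subset of $[-\frac12,\frac12]^{d-1}$, a single point if $d=1$. The balls of that radius around its points cover the cube. The volume bound used in Lemma 1 therefore gives $|W'|\ge(128\pi e\rho)^{-(d-1)/2}$.

Let $W$ consist of all $w$ such that $w'\in W'$ and $g(w)$ is a multiple of $48\sqrt{\rho/\kappa}$ in $[0,\frac12]$. Then $W\subset Z$, and the caps $C_w$, $w\in W$, are pairwise disjoint and relatively open in $Z$. Moreover, $w\in C_w$, and

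$$N_0:=|W|\ge\tfrac1{96}\sqrt{\kappa/\rho}\,(128\pi e\rho)^{-(d-1)/2}\ge96^{-d}\rho^{-d/2}\kappa^{1/2}.$$

*The instances.* Let $G^\emptyset$ be the largest convex function on $Z$ that does not exceed $F$ at the points of $W$ and at the vertices of $Z$. It is polyhedral, satisfies $F\le G^\emptyset\le M/(2n)$, and equals $F$ on $W$. For $I\subset W$, put

$$G^I:=\max\Big\{G^\emptyset,\ \max_{w\in I}\ell_w\Big\}.$$

Then $0\le G^I\le M/n$ on $Z$, and $G^I=G^\emptyset$ outside the caps of the points of $I$. For $w\in W$ and $y\in Z$ with $\|y-w\|_\infty\le\rho$, the tangent plane at $w$ and the identity $2\tau\rho=\delta/4$ give

$$
G^I(w)=F(w)(1+\delta\mathbf 1_{w\in I}),\qquad G^I(y)\ge G^I(w)-\tfrac\delta4F(w).\tag{11}
$$

An instance is given by one set $I_\nu\subset W$ for each subtree $\nu\neq o$. We take $Y_j=Z_j=Z$. A period $j\ge1$ first charges $G_\nu(y):=G^{I_\nu}(y)$. This is modeled by a cost variable in $[0,M/n]$ and finitely many linear constraints with bounded slack variables.

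At the end of each period $j<n$, the outgoing state is set to a random point $w\in W$, drawn with probability proportional to $1/F(w)$. The label of the next subtree is drawn uniformly from $\bar m$ labels and is made part of $\boldsymbol\xi$. All draws are independent. Every incoming state in $Z$ is feasible.

Let $\bar F$ be the harmonic mean of $F$ on $W$, so that $\mathbb P[w]\,F(w)=\bar F/N_0$. By (11),

$$
v=n\bar F\Big(1+\delta\,\frac{\sum_\nu|I_\nu|}{mN_0}\Big),\qquad\underline v(\rho)\ge v-\frac{n\bar F\delta}4.\tag{12}
$$

We check that $\varepsilon<\bar F\delta/4$. This is clear for $\varepsilon=0$. Otherwise let $X:=M/\varepsilon\ge n^2/\rho^2\ge10^4$. Then $\rho/n\ge X^{-1/2}$ and $e^{\kappa/32}\le(3+X)^{1/32}\le X^{1/16}$. Using $g\ge0$ on $W$ and $\kappa\ge1$, we obtain

$$\frac{\bar F\delta}4\ge\frac{M\rho}{24n}e^{-\kappa/32}\ge\frac{\varepsilon X^{7/16}}{24}>\varepsilon .$$

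Together with (12), this shows that every admissible estimate satisfies

$$
v-\frac{n\bar F\delta}2<\hat v\le v.\tag{13}
$$

*Proof of (a).* Take $I_\nu=W$ for all $\nu$, so that $v=n\bar F(1+\delta)$. Given a nested system, let $E_j$ be the expectation of $\max_{\ell\in\mathcal C_\nu}\ell(w)$ over the draws of $w$ and $\nu\in\Lambda_j$, and put $E_{n+1}:=0$. All cuts are at most $M$ on $Z$, so $\mathcal Q_\nu^L=G^W+E_{j+1}$ for $\nu\in\Lambda_j$. The lower bound of the system is $E_1$.

For $\ell\in\mathcal C_\nu$, the set $\{y\in Z:\ell(y)-E_{j+1}>G^\emptyset(y)\}$ is convex and lies in the union of the caps. Being connected, it lies in a single cap and contains at most one point of $W$. For $\ell=0$ it is empty.

Suppose that the subtrees in $\Lambda_j$ have $k_j$ nonzero cuts in total. Then (11) yields

$$E_j\le E_{j+1}+\bar F\Big(1+\frac{\delta k_j}{\bar mN_0}\Big).$$

If $\sum_jk_j\le mN_0/2$, it follows that $E_1\le n\bar F(1+\delta/2)$. This violates (13).

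*Proof of (b).* Answer all queries according to $G^\emptyset$, and suppose that the method stops after at most $mN_0/2$ of them. Its output satisfies $\hat v\le n\bar F$, because the answers are correct for the instance in which all $I_\nu$ are empty.

Now let $I_\nu$ consist of those $w\in W$ whose caps contain none of the points $\bar y$ returned at $\nu$. Then $\sum_\nu|I_\nu|\ge mN_0/2$. All answers are correct for this instance too, since $G^{I_\nu}\ge G^\emptyset$ with equality at the returned points. By (12) and (13), we get $\hat v>n\bar F$, a contradiction. □

For $\varepsilon=0$, Theorems 5 and 9 show that the exponent $(d+1)/2$ is exact in both models. The instances are not small, since each subtree before the last period has $\bar mN_0$ leaves.

# 4 A small example

The following elementary example shows why a tolerance is needed when recourse fails. Let $a_1,\dots,a_n$ and $b$ be positive integers, and put $D:=b+\sum_ia_i$, $T:=n+1$ and $R_j:=j$. Let the $\boldsymbol\xi_t$, $t\geq2$, be independent and uniform on $\{0,a_{t-1}\}$. There are no costs, and the state $(s_t,q_t)\in[-D,D]\times[0,D^2]$ obeys

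$$(s_1,q_1)=(-b,b^2),\qquad s_t=s_{t-1}+\boldsymbol\xi_t,\qquad q_t=q_{t-1}+2\boldsymbol\xi_ts_{t-1}+\boldsymbol\xi_t^2,\qquad q_T\ge1.$$

This is a problem of the form (P) with $d=2$ and one subtree per recombination time. Since $q_t=s_t^2$, it is feasible if and only if no subset of the $a_i$ sums to $b$.

For $a_i=2^{i-1}$ and $b=2^n$, the problem is feasible and has $2^{j-1}$ different control points at time $R_j$. They lie on a parabola, so all are extreme, and the rule of [9, Remark 3] discards none. Algorithm 1 stores $O(\rho^{-3/2})$ records per stage, whatever the value of $n$.

For general data, take $Y_j=Z_j$ and $\rho=1/(10nD^2)$. A displacement changes $s$ by at most $2D\rho$ and $q-s^2$ by at most $5D^2\rho$. The dynamics preserve $q-s^2$. In a scenario whose increments sum to $b$, a $\rho$-feasible policy would therefore end with

$$q_T\le5nD^2\rho+(2nD\rho)^2<1.$$

So a $\rho$-feasible policy exists if and only if (P) is feasible. Subset Sum is NP-complete [6]. Unless P = NP, no method can therefore decide between the outcomes (i) and (ii) of Theorem 5, for $\sigma=0$, in time polynomial in the input length and $\log(1/\rho)$, even for $d=2$.

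# 5 Further Developments

Theorem 9 covers $\varepsilon\le M\rho^2/n^2$. We have not determined the exact dependence on $\varepsilon$ for larger values. Part (a) of that theorem also applies to cutting plane methods with random sampling. It remains open whether randomized methods that give no certified bound can do better. The constants $125$ and $96$ have not been optimized.

Algorithm 1 has not been tested numerically. Further valid cuts can be added between two master problems without affecting Lemma 4 or the count in Theorem 5. Ordinary forward and backward passes could thus serve as a warm start, with the test functions supplying the guarantee.

Integer decisions after the first period would need a different argument, because both the policy and the selection rule rely on convex combinations of records.
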